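\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\vars}{\mathit{vars}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{One Recursion for the Exact ELBO of Selective Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference over discrete variables needs no sampling when the Evidence Lower Bound (ELBO) can be evaluated exactly. Shih and Ermon proved that \(O(tm)\) time suffices when the log-density is a polynomial with \(t\) terms and the variational distribution \(q\) is a selective Sum-Product Network (SPN) of size \(m\). Their proof treats every node as a probability distribution and derives separate recursions for moments and for entropy. We prove the full theorem with a single recursion, for the power sum \(\sum_{\x} q(\x)^s f(\x)\). At \(s=1\) its value is the expectation of \(f\), and for \(f=1\) its derivative is minus the entropy. The recursion rests on two facts: the distributive law, and the fact that a sum with at most one nonzero term can be raised to a power term by term. The proof is self-contained. It uses no property of entropy beyond the definition, and it does not need the inner nodes to be normalized.
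\end{abstract}

\section{Introduction}

The partition function of a discrete graphical model is a sum over exponentially many assignments. Variational inference bounds its logarithm from below by the ELBO, which is the expected log-density under a chosen distribution plus the entropy of that distribution. Both terms are again exponentially long sums, so one looks for expressive families in which they can be computed.

Probabilistic circuits provide such a family. Lowd and Domingos~\cite{lowd} used them as variational distributions, and Shih and Ermon~\cite[Theorem~1]{shih} showed that a selective-SPN of size \(m\) has an ELBO computable in \(O(tm)\) time against any polynomial log-density with \(t\) terms.

That proof relies on three inductions over the circuit. The first, which is standard and left implicit, shows that each node is a normalized distribution. The second computes moments from linearity and independence. The third computes entropy from separate formulas for disjoint mixtures and independent products.

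Here we show that one induction is enough. If the circuit is selective, the argument that sums it over all inputs still works with an exponent \(s\) attached, and the entropy is then a derivative in \(s\). Both devices are known: powers of selective circuits appear in Vergari et al.~\cite{vergari}, and the resulting arithmetic on values and derivatives is that of the expectation semiring~\cite{eisner,li}. What we offer is the short proof obtained by combining them.

The paper contains two results.
\begin{itemize}
\item We prove the \(O(tm)\) theorem under its original hypotheses by checking one identity at sum nodes and one at product nodes. No earlier result about circuits is invoked.
\item We observe that the same recursion, with Darwiche's idea of differentiating at the leaves~\cite{darwiche}, gives time \(O(nm)\) for every pairwise model on \(n\) variables, however dense.
\end{itemize}

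\section{Preliminaries}

\subsection{Variational Inference}

Let \(\x=(x_1,\dots,x_n)\) range over \(B^n\), where \(B\) is \(\{0,1\}\) or \(\{-1,1\}\). The target model is \(p(\x)=e^{v(\x)}/Z\), where
\[
v(\x)=\sum_{S\in F} c_S \prod_{k\in S}x_k
\]
and \(F\) is a list of \(t\ge1\) subsets of \(\{1,\dots,n\}\). Higher powers of a variable are not needed, since on \(B\) either \(x_k^2=x_k\) or \(x_k^2=1\). For a distribution \(q\) on \(B^n\), the lower bound on \(\log Z\) that we wish to compute is
\begin{equation}\label{eq:elbo}
\mathrm{ELBO}(q)=\sum_{S\in F}c_S\,\EX_{\x\sim q}\Big[\prod_{k\in S}x_k\Big]+H(q),
\qquad H(q)=-\sum_{\x}q(\x)\log q(\x),
\end{equation}
with \(0\log 0=0\). As in~\cite{shih}, each arithmetic operation or logarithm counts as one step.

\subsection{Probabilistic Circuits}

A probabilistic circuit is a rooted directed acyclic graph in which each node \(i\) computes a nonnegative function \(g_i\). A leaf holds the table of a function of one variable. An inner node with children \(ch(i)\) computes
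\[
g_i=\sum_{j\in ch(i)}a_{ij}\,g_j \quad\text{(sum node, } a_{ij}\ge0\text{)}
\qquad\text{or}\qquad
g_i=\prod_{j\in ch(i)}g_j \quad\text{(product node).}
\]
We write \(\vars_i\) for the indices of the variables in the leaves reachable from \(i\), so that \(g_i\) is a function on \(B^{\vars_i}\). The root involves all \(n\) variables, and its function is the variational distribution \(q\).

\begin{definition}
A circuit is \textbf{decomposable} if, at each product node \(i\), the sets \(\vars_j\) of the children partition \(\vars_i\). It is \textbf{smooth} if, at each sum node \(i\), these sets all equal \(\vars_i\).
\end{definition}

\begin{definition}
A circuit is \textbf{selective} if no input makes two children of the same sum node nonzero. A \textbf{selective-SPN} is a circuit that is decomposable, smooth and selective.
\end{definition}

The size \(m\) counts edges, so there are at most \(m+1\) nodes. We take \(m\ge n\). This inequality and smoothness are both standing assumptions in~\cite{shih}. That paper also normalizes every leaf and the weights of every sum node, which we will not need.

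\section{Power Sums of the Variational Distribution}

Every term of~\eqref{eq:elbo} can be read off a sum of the form \(\sum_{\x}q(\x)^s\prod_k u_k(x_k)\). The proof below computes this sum from the leaves up.

\subsection{The ELBO from One Recursion}

\begin{theorem}[Shih and Ermon~\cite{shih}]\label{thm:main}
Let \(v\) be a polynomial with \(t\) terms, and let \(q\) be a distribution given by a selective-SPN of size \(m\). Then \(\mathrm{ELBO}(q)\) can be computed exactly in \(O(tm)\) time.
\end{theorem}

\begin{proof}
Fix functions \(u_1,\dots,u_n:B\to\mathbb{R}\). For each node \(i\) and each \(s>0\), put
\[
M_i(s)=\sum_{\x\in B^{\vars_i}} g_i(\x)^s\prod_{k\in\vars_i}u_k(x_k),
\]
and write \(M(s)\) for this quantity at the root. At a leaf the sum has two terms. At inner nodes,
\begin{equation}\label{eq:rec}
M_i(s)=\sum_{j\in ch(i)}a_{ij}^{\,s}\,M_j(s)\quad\text{(sum node)},
\qquad
M_i(s)=\prod_{j\in ch(i)}M_j(s)\quad\text{(product node)}.
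\end{equation}
Indeed, at a sum node at most one term \(a_{ij}g_j(\x)\) is nonzero, so \(g_i(\x)^s=\sum_j a_{ij}^{\,s}\,g_j(\x)^s\), and every child has the same variables as \(i\). At a product node the children partition the variables, so expanding \(\prod_j M_j(s)\) gives each term of \(M_i(s)\) exactly once.

Thus \(O(m)\) additions and multiplications produce \(M(s)\) from the constants \(u_k(b)\) and the powers \(c^s\), where \(c\) runs over the weights and leaf entries. At \(s=1\), such a power has value \(c\) and derivative \(c\log c\), also when \(c=0\). The rules \((y+z)'=y'+z'\) and \((yz)'=y'z+yz'\) add constant work to each operation. Hence one pass of cost \(O(m)\) gives both \(M(1)\) and \(M'(1)\).

Taking \(u_k(b)=b\) for \(k\in S\) and \(u_k=1\) otherwise gives \(M(1)=\EX_{\x\sim q}[\prod_{k\in S}x_k]\). Taking every \(u_k=1\) gives \(M'(1)=\sum_{\x}q(\x)\log q(\x)=-H(q)\). So \(t+1\) passes give all the terms of~\eqref{eq:elbo}.
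\end{proof}

The exponent is only a device of the proof. The algorithm runs at \(s=1\) and never computes a power or a limit. It is a fixed sequence of additions, multiplications and evaluations of \(c\log c\), so backpropagation through it gives exact gradients in the positive parameters, as in~\cite{shih}.

The recursion does not even require the root to be normalized. Suppose that the root computes a nonzero function \(g\), and that \(q\) is proportional to \(g\). The pass with every \(u_k=1\) returns \(A=\sum_{\x}g(\x)\) and \(A'=\sum_{\x}g(\x)\log g(\x)\). Then \(H(q)=\log A-A'/A\), and the moments of \(q\) are the outputs of the other passes divided by \(A\).

\section{Efficient Computation for Low-Degree Models}

A dense pairwise model has \(\Theta(n^2)\) terms, and Theorem~\ref{thm:main} spends a pass on each. Since the functions \(u_k\) are arbitrary, we may also differentiate with respect to a parameter placed inside them. One pass then handles a monomial multiplied by a whole linear form. This is an instance of the differential approach to inference~\cite{darwiche}.

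\begin{theorem}\label{thm:degree}
Fix \(d\ge1\). In the setting of Theorem~\ref{thm:main}, suppose that the monomials of \(v\) are distinct and have degree at most \(d\). Then \(\mathrm{ELBO}(q)\) can be computed exactly in \(O(n^{d-1}m)\) time.
\end{theorem}

Appendix~\ref{app:degree} gives the proof.

\section{Example}

Consider two spins in \(\{-1,1\}\) with \(v(\x)=Jx_1x_2\). Writing \([\cdot]\) for an indicator leaf and \(\ell\) for the uniform leaf, let
\[
q(\x)=\tfrac12\,[x_1=1]\,\ell(x_2)+\tfrac12\,[x_1=-1]\,[x_2=-1].
\]
With \(u_1(b)=u_2(b)=b\), recursion~\eqref{eq:rec} gives \(M(1)=\tfrac12(1)(0)+\tfrac12(-1)(-1)=\tfrac12\). With \(u_1=u_2=1\), it gives \(M(s)=2^{-s}(2\cdot2^{-s})+2^{-s}\), so \(-M'(1)=\tfrac32\log2\). This is the entropy of the three nonzero probabilities \(\tfrac14,\tfrac14,\tfrac12\). The ELBO is \(\tfrac12J+\tfrac32\log2\).

Selectivity cannot be dropped from~\eqref{eq:rec}. For the one-variable circuit \(\tfrac12[x_1=1]+\tfrac12[x_1=1]\) with \(u_1=1\), the recursion would return \(2^{1-s}\), whereas the power sum is \(1\).

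\section{Related Work}

Entropy has long been obtained from the behavior of \(\sum_{\x}q(\x)^s\) near \(s=1\). This is how Shannon entropy arises as a limit of R\'enyi entropies~\cite{renyi}, and how thermodynamic entropy arises from free energy. Carrying derivatives through a computation is forward-mode differentiation~\cite{wengert}. Evaluating and differentiating circuits for inference goes back to Darwiche~\cite{darwiche}, and at \(s=1\) our recursion is the usual marginalization pass.

The pairs \((M_i(1),M_i'(1))\) add and multiply as in the expectation semiring of Eisner~\cite{eisner}, which has been used for entropies of automata~\cite{cortes} and hypergraphs~\cite{li}. Algebraic model counting~\cite{kimmig,maene} brings this semiring to logical circuits. Our entropy pass is therefore a known algorithm. To prove Theorem~\ref{thm:main} in that framework, one uses a general theorem on semiring evaluation and then matches the nonzero derivations, or the models of an encoding of the weighted circuit, with the support of \(q\). We avoid both steps by defining \(M_i\) directly as a sum over assignments.

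In the circuit literature, Ahmed et al.~\cite{ahmed} derive an entropy recursion node by node, much as in~\cite{shih}. Another approach writes the log-probability of an input as a sum over the tree of edges that it activates. Leland and Choi~\cite{leland} use it to express divergences between circuits of the same structure.

Closest to our argument are the two compositional atlases. Vergari et al.~\cite{vergari} show that a selective-SPN can be raised to a real power by raising its weights and leaves to that power. They use this for generalized entropies. For Shannon entropy they instead build a circuit for the logarithm, multiply it by the original circuit, and integrate. Wang et al.~\cite{wang} give rules for elementwise maps, products and aggregation over semirings. Recursion~\eqref{eq:rec} can be assembled from three operations in either atlas, namely power, product and summation, each with its own correctness proof. We therefore do not claim it as a new tractability result. Our point is that it can be checked directly in two sentences, and that it is the only fact about circuits that Theorem~\ref{thm:main} needs. We know of no earlier proof of the theorem in this form.

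\section{Conclusion}

Exact computation of the ELBO for selective-SPNs follows from one identity for sum nodes and one for product nodes. The original proof was already short, and the saving is in what has to be established. Total mass, moments and entropy no longer need separate arguments, because they are values and a derivative of the same power sum.

\section*{Broader Impact}

This work is theoretical and reports no experiments. It may make exact variational inference easier to teach and to implement, since one routine computes every term of the objective.

\appendix

\section{Proof of Theorem~\ref{thm:degree}}\label{app:degree}

\begin{proof}
Group the nonconstant monomials by the set \(T\) of indices left after deleting the largest one. This gives
\[
v(\x)=c_\emptyset+\sum_{|T|\le d-1}\Big(\prod_{k\in T}x_k\Big)\sum_{k\notin T}c_{T,k}\,x_k,
\]
where coefficients that do not arise from a term of \(v\) are zero. There are \(O(n^{d-1})\) sets \(T\). Filling the table of coefficients takes \(O(n^d)\) time, which is within the claimed bound because \(n\le m\).

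Fix \(T\) and a real parameter \(r\). Apply~\eqref{eq:rec} at \(s=1\), with \(u_k(b)=b\) for \(k\in T\) and \(u_k(b)=1+r\,c_{T,k}\,b\) for \(k\notin T\). In \(O(m)\) additions and multiplications, the root computes
\[
\EX_{\x\sim q}\Big[\prod_{k\in T}x_k\prod_{k\notin T}(1+r\,c_{T,k}\,x_k)\Big].
\]
The derivative of this expression at \(r=0\) is the expectation of the group indexed by \(T\). The sum and product rules compute that derivative in \(O(m)\) time. Adding the results over all \(T\), together with \(c_\emptyset\) and the entropy from one further pass, gives the ELBO in \(O(n^{d-1}m)\) time.
\end{proof}

\end{document}
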